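# Group Excess Risk of Overparameterized Linear Regression with Constant-Stepsize SGD on Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Training instances often reach stochastic gradient descent (SGD) in an order that depends on group membership. We study how this order affects generalization to a group inside or outside the training population, for overparameterized linear regression with noisy labels. Subramonian, Sagun, Chang and Sun stated a group excess risk bound for averaged constant-stepsize SGD on IID data. We correct that bound, weaken its moment condition, and extend it to dependent and non-stationary data without reducing the stepsize. The variance then splits into three parts of the eigenspectrum: a head, a tail, and a new plateau between them. For a prescribed population covariance and an arbitrary group, we construct Markov data that attain this variance up to a constant. For mixture populations whose groups arrive in sessions, we also compute the mean of the output exactly and bound its covariance from both sides.

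## 1 Introduction

The risk of averaged SGD in overparameterized linear regression is well understood when training and test instances are independent draws from one distribution [2]. Subramonian et al. [1] asked how the same model performs on a particular group, which may lie inside or outside the training population. Their bound uses the eigenspectra of the group and population covariance matrices, and it keeps the assumption that training instances are IID.

Group structure is itself a common reason for that assumption to fail. Consider a screening model that is updated as job applications arrive. Applications come in waves, from one region, one recruiting event or one graduating class. Two streams can give every group the same share of the data and still produce models that treat a group very differently. A useful guarantee should say which groups are exposed to the order of the data, and by how much.

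We give such a guarantee. Theorem 1 bounds the excess risk of any group whenever the stream covers the population, in conditional expectation, over windows of $\tau$ steps. It needs neither stationarity nor a smallest eigenvalue, and its stepsize range does not depend on $\tau$. For IID data it supplies a term missing from the bound of [1], which is false as stated, and it is otherwise no larger than that bound up to a universal constant. Theorem 2 shows that the new variance term is sharp for every group. Theorem 3 gives instance-wise bounds for mixtures of groups with different covariances and different optimal parameters.

## 2 Related work

**SGD under distribution shift** The head and tail description of SGD is due to Zou et al. [2]. Wu et al. [3] prove nearly matching bounds for the last iterate under covariate shift, allowing covariances that do not commute, and Liu et al. [4] study minimax optimality. Li and Zou [5] identify the non-vanishing drift caused by mixing two labeling functions over a common feature distribution. In these works the features are IID within each training phase. Our advance over them concerns dependent data. For IID data under their stronger moment condition, they describe the effect of the initial error more finely than we do.

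**SGD with dependent data** Bresler et al. [7] study finite-dimensional least squares on a Markov chain with mixing time $\tau$. They exhibit a chain on which tail-averaged SGD has variance at least of order $\gamma\tau\sigma^2d/N$, and they show that misspecification can leave a persistent bias. The upper bounds in [8, 9, 10] are finite-dimensional and restrict the stepsize through a stability gap or smallest eigenvalue. Ding et al. [14] bound forgetting by the last iterate on a fixed sequence of tasks. We know of no earlier matching bounds, in terms of the full population spectrum, for the variance of averaged SGD on dependent data.

**Origins of the techniques** Our fourth moment condition and the uniform bound on the iterate covariance follow Bach and Moulines [6]. The coverage condition is a relative form of Guo's excitation condition [11], and comparing iterates across a window is standard in that literature. Energy inequalities for this recursion appear in [12]. Slowly rotating features, and the quadratic slowdown they cause in noiseless problems, appear in Evron et al. [13]. The surrogate loss in Section 5 is known from local-update methods [15].

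## 3 Problem setup

Features lie in a separable Hilbert space $\mathcal H$, and $L_{\mathcal D}(w)=\frac12\mathbb E_{\mathcal D}(y-\langle w,x\rangle)^2$. The evaluation group $m$ has distribution $\mathcal D_m$, second moment $H_m=\mathbb E_{\mathcal D_m}[xx^T]$, and a minimizer $w_m^*$ of $L_{\mathcal D_m}$.

Training data come from a family of *sources* $\mathcal D_g$ with second moments $H_g$. A *schedule* is an arbitrary random sequence of sources $g_1,g_2,\dots$. Given the whole schedule, the instances $(x_t,y_t)\sim\mathcal D_{g_t}$ are independent. A single source gives IID data. At the other extreme, $g_t=x_t$ allows arbitrarily dependent features with conditionally independent labels.

From a deterministic $w_0$, SGD computes

$$w_t=w_{t-1}-\gamma(\langle w_{t-1},x_t\rangle-y_t)x_t,\qquad \bar w_N=\frac1N\sum_{t=0}^{N-1}w_t .$$

With $\|u\|_M^2=\langle u,Mu\rangle$, the group excess risk is

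$$\mathcal E_m=\mathbb E L_{\mathcal D_m}(\bar w_N)-L_{\mathcal D_m}(w_m^*)=\tfrac12\mathbb E\|\bar w_N-w_m^*\|_{H_m}^2 .$$

The population covariance is $H=\frac1N\sum_{t=1}^N\mathbb EH_{g_t}=\sum_i\lambda_iv_iv_i^T$, with $\lambda_1\ge\lambda_2\ge\cdots$. The group's second moment along $v_i$ is $h_i=\langle v_i,H_mv_i\rangle$. None of these matrices need commute. Unless stated otherwise, $C$, $c$, $\lesssim$ and $\asymp$ involve only universal constants.

## 4 Main result

We first list the assumptions. The first four parallel those of [1], and the fifth replaces independence.

**Assumption 1 (Regularity conditions)** The matrices $H$, $H_m$ and $H_g$ have finite trace, labels have finite second moments, and $\|H_g\|\le\Lambda$ for every source.

**Assumption 2 (Fourth moment condition)** Every source satisfies $\mathbb E_{\mathcal D_g}[\|x\|^2xx^T]\preceq R^2H_g$.

This holds if $\|x\|\le R$, and it follows from the condition of [1] with $R^2=\alpha\operatorname{tr}(H)$. It implies $\|H_g\|\le R^2$, so we take $\Lambda\le R^2$. The weakening matters for small groups. A feature that is nonzero only on a group of share $p$ forces $\alpha\ge1/p$, but need not enlarge $R^2$.

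**Assumption 3 (Noise condition)** Let $\sigma_g^2(w)$ be the least number with $\mathbb E_{\mathcal D_g}[(y-\langle w,x\rangle)^2xx^T]\preceq\sigma_g^2(w)H_g$. For some reference point $w^\circ$, we have $\sigma_g^2(w^\circ)\le\sigma^2$ for every source.

The reference point need not be optimal. We measure its misfit by

$$\Delta_g^2(w)=2\big(L_{\mathcal D_g}(w)-\inf L_{\mathcal D_g}\big),\qquad \Delta^2=\frac1N\sum_{t=1}^N\mathbb E\Delta_{g_t}^2(w^\circ).$$

**Assumption 4 (Learning rate condition)** $0<\gamma\le1/R^2$.

**Assumption 5 (Coverage condition)** For some integer $\tau\ge1$ and every $t\ge0$,

$$\mathbb E\Big[\frac1\tau\sum_{j=t+1}^{t+\tau}H_{g_j}\,\Big|\,g_1,\dots,g_t\Big]\succeq\frac12H .$$

IID data satisfy this with $\tau=1$. A cyclic schedule whose period divides $N$ satisfies it with $\tau$ equal to the period. A stationary Markov schedule satisfies it for every $\tau\ge4k$ if all its $k$-step transition laws dominate $\frac23$ of the stationary law.

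Define

$$\kappa=(1+\gamma\Lambda\tau)^2,\quad A=I+\frac{\gamma N}{\kappa}H,\quad k^\dagger=\#\Big\{i:\lambda_i\ge\frac{\kappa}{\gamma N}\Big\},\quad k^*=\#\Big\{i:\lambda_i\ge\frac1{\gamma N}\Big\}.$$

**Theorem 1** Under Assumptions 1–5, every group $m$ satisfies

$$\mathcal E_m\le\|w^\circ-w_m^*\|_{H_m}^2+C\cdot\mathrm{EffectiveBias}+C\cdot\mathrm{EffectiveVar},$$

where

$$\mathrm{EffectiveBias}=\big\|H_m^{1/2}A^{-1}H_m^{1/2}\big\|\Big(\|A^{-1}\|\,\|w_0-w^\circ\|^2+\gamma N\Delta^2\Big),$$

$$\mathrm{EffectiveVar}=\sigma^2\Bigg(\underbrace{\frac\kappa N\sum_{i\le k^\dagger}\frac{h_i}{\lambda_i}}_{\text{head}}+\underbrace{\gamma\sum_{k^\dagger<i\le k^*}h_i}_{\text{plateau}}+\underbrace{N\gamma^2\sum_{i>k^*}h_i\lambda_i}_{\text{tail}}\Bigg).$$

The next theorem shows that all three parts of the variance are needed.

**Theorem 2** Fix $N\ge2$, $\tau\ge1$, $\gamma\le1/R^2$, $\sigma>0$, a point $w^\circ$ and any group $m$. Let $H$ be any covariance with $\lambda_2>0$, $10\lambda_1\le\Lambda\le R^2$ and $10\operatorname{tr}(H)\le R^2$. Consider the stationary finite-state Markov schedules that have mixing time at most $\tau$, have population covariance $H$, satisfy Assumptions 1–5, and generate labels as $\langle w^\circ,x\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise.

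1. One such schedule has $\mathcal E_m\ge c\cdot\mathrm{EffectiveVar}$ for every $w_0$.
2. If $B^2\le\gamma\sigma^2$, the supremum of $\mathcal E_m$ over these schedules and over $\|w_0-w^\circ\|\le B$ is within a constant factor of the entire bound in Theorem 1, evaluated at $\|w_0-w^\circ\|=B$ and $\Delta=0$.

The constants depend only on $\lambda_1/\lambda_2$. The constant in part 1 is universal if the term $i=1$ is omitted from EffectiveVar.

We prove Theorem 1 in Section A and Theorem 2 in Section B. For comparison with [7], take $R=\Lambda=1$, $H=H_m=I/(10d)$ with $d\ge2$, and $N$ large. The worst-case variance is then of order $(1+\gamma\tau)^2\sigma^2d/N$.

**The IID bound needs a correction.** Let $x=1$, let $y$ be uniform on $\{0,1\}$, and let group $m$ consist of the instances with $y=0$. Take $w_0=w_m^*=0$, $\gamma=1/2$ and $\alpha=1$. Theorem 1 of [1] claims $\mathcal E_m\le2/N$ for $N\ge2$. However, $\mathbb E\bar w_N\to1/2$, so $\liminf\mathcal E_m\ge1/8$. The proof in [1] treats $(y-\langle w_m^*,x\rangle)x$ as centered under the population, although it is only centered under the group.

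**Comparison in the IID case.** Under the assumptions of [1], take a single source, $\tau=1$ and $w^\circ=w_m^*$. Then $\kappa\le4$, our $\sigma^2$ is theirs, and the term in $\Delta^2$ is the missing one.

Our initial-error term is at most $\lambda_1(H_m)\|A^{-1}\|^2\|w_0-w_m^*\|^2$, which is of the order of their bias. Our variance is at most a constant times theirs by von Neumann's trace inequality, because the weight on $h_i$ is of order $\sigma^2(1-(1-\gamma\lambda_i)^N)^2/(N\lambda_i)$. Their additional initial-error term and their factor $(1-\gamma\alpha\operatorname{tr}H)^{-1}$ disappear. In infinite dimension their bias does not decay with $N$, whereas our initial-error term tends to zero.

### 4.1 Interpreting the group excess risk bound

The bound has three consequences for practice.

1. *The order of the data affects groups unequally.* Dependence can multiply the head variance by $\kappa$, while the tail term stays unchanged. On the plateau, additional data do not reduce the worst-case variance. For example, let $\lambda_i\asymp i^{-a}$ and $h_i\asymp i^{-b}$ with $a,b>1$ and $b\ne a+1$. For $\gamma N\ge\kappa$, the worst-case variance exceeds the IID variance by a factor of order $\kappa^{\min\{1,(b-1)/a\}}$, with constants depending on the two power laws.

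2. *One stepsize protects the variance of every group.* If $\gamma\le1/(\Lambda\tau)$, then $\kappa\le4$ and the IID variance bound returns. The quantity $\gamma/\kappa$, which controls the initial-error term, is largest at $\gamma=1/(\Lambda\tau)$.

3. *Regular representation is sufficient when the sources share a model.* The following guarantee uses only the spectrum of the group itself. It applies whenever the group supplies an expected share $p$ of each window given the past, however the other features drift.

**Corollary 1** Suppose Assumptions 1–4 hold with $w^\circ=w_m^*$ and $\Delta=0$, and Assumption 5 holds with $pH_m$ in place of $H$. Then

$$\mathcal E_m\lesssim\frac{\kappa\|w_0-w_m^*\|^2}{\gamma pN}+\sigma^2\sum_i\min\Big\{\frac{\kappa}{pN},\,\gamma\lambda_i(H_m)\Big\}.$$

## 5 Results for mixture populations

The simulations of [1] use a mixture of groups with different optimal parameters. We treat this setting analytically and let the groups arrive in sessions. Here the misfit term in Theorem 1 can be pessimistic, and an instance-wise result is available.

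Let finitely many sources have weights $p_g$ and minimizers $w_g^*$, and let $N=K\tau$. Each of the $K$ sessions independently draws a source from $(p_g)$ and takes $\tau$ consecutive instances from it. Define

$$D_g=\frac1\tau\sum_{j=0}^{\tau-1}(I-\gamma H_g)^j,\qquad \hat H=\sum_gp_gD_gH_g,\qquad \hat\Phi=\varphi(\gamma N\hat H),$$

where $\varphi(x)=\min\{x,1/x\}$ and $\varphi(0)=0$. Put $\mu_0=w_0$ and

$$\mu_{k+1}=\mu_k-\gamma\tau\sum_gp_gD_gH_g(\mu_k-w_g^*).$$

The noise level along this path is

$$\hat\sigma^2=\max_{g,\ k<K}\ \inf_{w'}\Big\{\frac{\|\mu_k-w'\|^2}{\gamma}+\sigma_g^2(w')+\tau\Delta_g^2(w')\Big\}.$$

**Theorem 3** Suppose Assumptions 1, 2 and 4 hold and $\hat\sigma<\infty$. Let $V=\operatorname{Cov}(\bar w_N)$. Every group $m$ satisfies

$$\mathcal E_m=\frac12\Big\|\frac1K\sum_{k<K}\sum_gp_g\big(D_g\mu_k+(I-D_g)w_g^*\big)-w_m^*\Big\|_{H_m}^2+\frac12\operatorname{tr}(H_mV),$$

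and $V\preceq C\gamma\hat\sigma^2\hat\Phi$.

Suppose also that each source has labels $\langle w_g^*,x\rangle$ plus independent $\mathcal N(0,\sigma_0^2)$ noise, that $K\ge30$, and that $\gamma\tau\|\hat H\|\le1/30$. Then $V\succeq c\gamma\sigma_0^2\hat\Phi$.

We prove Theorem 3 in Section C. The two bounds match up to the signal-to-noise factor $\hat\sigma^2/\sigma_0^2$. For IID data with minimizer $w^*$, under the moment condition of [1], choosing $w'=\mu_k$ bounds this factor by $C(1+\alpha\|w_0-w^*\|_H^2/\sigma_0^2)$. The same factor appears in [3]. The condition on $\hat H$ holds if $\gamma\tau\lambda_1\le1/30$. It also holds for every $\tau$ if the sources have orthogonal features and weights at most $1/30$.

Up to constants, $D_gH_g$ is $H_g$ with its eigenvalues clipped at $1/(\gamma\tau)$. Sessions therefore clip each group's covariance before the groups are averaged. This has two effects:

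- **A different target.** The points $\mu_k$ follow gradient descent on $\frac12\sum_gp_g\|w-w_g^*\|^2_{D_gH_g}$, rather than on the population loss.
- **Fewer effective samples.** Suppose group $m$ has weight $p$ and features orthogonal to those of the other sources. A head direction in which $H_m$ has eigenvalue $\lambda$ contributes order $\max\{1,\gamma\tau\lambda\}/(pN)$ to $\gamma\operatorname{tr}(H_m\hat\Phi)$. For IID data it contributes $1/(pN)$.

## 6 Discussion and conclusion

We have corrected the group excess risk bound of [1] and extended it to dependent, non-stationary data. The variance term is sharp for every group, which addresses the question of lower bounds raised in [1]. For mixtures that arrive in sessions, an explicit clipped covariance takes the place of the population covariance.

Some limits remain. We prove the entire bound of Theorem 1 tight only for $\Delta=0$ and $B^2\le\gamma\sigma^2$. The lower bound in Theorem 3 needs $\gamma\tau\|\hat H\|$ to be small. Our schedules may depend on past features but not on past label noise. Removing this last restriction would cover systems in which the deployed model influences who applies next.

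# A Proof of the main result

## A.1 Bias-variance decomposition

Write $\mathbb E_{\mathbf g}$ for expectation given the whole schedule. A bar over a process denotes its average over $t=0,\dots,N-1$. Put $X_t=\gamma x_tx_t^T$ and $G_t=\gamma H_{g_t}=\mathbb E_{\mathbf g}X_t$. Assumptions 1, 2 and 4 give

$$0\preceq G_t\preceq\gamma\Lambda I\preceq I,\qquad \mathbb E_{\mathbf g}X_t^2\preceq G_t,\qquad \mathbb E_{\mathbf g}(I-X_t)^2\preceq I-G_t. \tag{1}$$

Let $\xi_t=y_t-\langle w^\circ,x_t\rangle$ and $b_t=\gamma\mathbb E_{\mathbf g}[\xi_tx_t]$. Expanding the loss around $w^\circ$ gives

$$\gamma\Delta_{g_t}^2(w^\circ)=\sup_w\{2\langle b_t,w\rangle-\|w\|_{G_t}^2\}.$$

Hence $b_t=G_t^{1/2}\beta_t$ for a vector $\beta_t$ with $\|\beta_t\|^2=\gamma\Delta_{g_t}^2(w^\circ)$.

The error $\eta_t=w_t-w^\circ$ satisfies $\eta_t=(I-X_t)\eta_{t-1}+\gamma\xi_tx_t$. It is the sum of three processes:

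$$\begin{aligned}
\eta_t^{\rm init}&=(I-X_t)\eta_{t-1}^{\rm init},&\eta_0^{\rm init}&=\eta_0,\\
\eta_t^{\rm mis}&=(I-X_t)\eta_{t-1}^{\rm mis}+b_t,&\eta_0^{\rm mis}&=0,\\
\eta_t^{\rm var}&=(I-X_t)\eta_{t-1}^{\rm var}+\gamma\xi_tx_t-b_t,&\eta_0^{\rm var}&=0.
\end{aligned}$$

Therefore

$$\mathcal E_m\le\|w^\circ-w_m^*\|_{H_m}^2+3\,\mathbb E\big[\|\bar\eta^{\rm init}\|_{H_m}^2+\|\bar\eta^{\rm mis}\|_{H_m}^2+\|\bar\eta^{\rm var}\|_{H_m}^2\big]. \tag{2}$$

Coverage enters only through the following lemma. Let $\mathcal F_t$ be generated by the sources and instances up to time $t$.

**Lemma 1** Let $(q_t)_{s\le t<N}$, with $s\ge0$, be square integrable and adapted to $(\mathcal F_t)$. Suppose

$$q_t-q_{t-1}=G_t^{1/2}a_t+\zeta_t+f,$$

where the $\zeta_t$ are pairwise orthogonal in $L^2$ and $f$ is deterministic. Put $d_t=\mathbb E[\|q_{t-1}\|_{G_t}^2+\|a_t\|^2+\|\zeta_t\|^2]$. Then

$$\frac1N\sum_{t=s}^{N-1}\mathbb E\|q_t\|_A^2\lesssim\max_t\mathbb E\|q_t\|^2+\sum_{t=s+1}^{N-1}d_t+N^2\|f\|_{A^{-1}}^2 .$$

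**Proof** It suffices to bound $\frac\gamma\kappa\sum_t\mathbb E\|q_t\|_H^2$. Assumption 5 implies $H\preceq2\Lambda I$. The indices $t\ge N-\tau$ therefore contribute at most $2\max_t\mathbb E\|q_t\|^2$.

Now let $t+\tau<N$, and put $d_{[t]}=\sum_{j=t+1}^{t+\tau}d_j$. For $t<j\le t+\tau$, Cauchy–Schwarz and orthogonality give

$$\mathbb E\|q_{j-1}-q_t\|^2\le3(1+\gamma\Lambda\tau)d_{[t]}+3\tau^2\|f\|^2 .$$

Given $g_1,\dots,g_t$, the first $t$ instances are independent of the later schedule. So Assumption 5 also holds conditionally on $\mathcal F_t$, and

$$\begin{aligned}
\frac{\gamma\tau}2\mathbb E\|q_t\|_H^2&\le\sum_{j=t+1}^{t+\tau}\mathbb E\|q_t\|_{G_j}^2
\le2d_{[t]}+2\gamma\Lambda\sum_{j=t+1}^{t+\tau}\mathbb E\|q_{j-1}-q_t\|^2\\
&\le6\kappa d_{[t]}+6\gamma\Lambda\tau^3\|f\|^2 .
\end{aligned}$$

Each $d_j$ belongs to at most $\tau$ windows. These indices thus contribute at most

$$12\sum_jd_j+\frac{12N\gamma\Lambda\tau^2}{\kappa}\|f\|^2 .$$

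Such indices exist only if $\tau<N$. Since $\|f\|^2\le(1+2\gamma N\Lambda/\kappa)\|f\|_{A^{-1}}^2$ and $\gamma\Lambda\tau\le\kappa$, the last term is at most $36N^2\|f\|_{A^{-1}}^2$. ∎

## A.2 Bounding the bias error

**Theorem 4** We have $\mathbb E\|\bar\eta^{\rm mis}\|_A^2\lesssim\gamma N\Delta^2$ and $\mathbb E\|\bar\eta^{\rm init}\|_A^2\lesssim\|A^{-1}\|\,\|\eta_0\|^2$.

**Proof of Theorem 4** Let $q$ be either process, with $\beta_t$ read as zero for $\eta^{\rm init}$. By (1),

$$\begin{aligned}
\mathbb E\|q_t\|^2&\le\mathbb E\big[\|q_{t-1}\|^2-\|q_{t-1}\|_{G_t}^2+2\|q_{t-1}\|_{G_t}\|\beta_t\|+\|\beta_t\|^2\big]\\
&\le\mathbb E\big[\|q_{t-1}\|^2-\tfrac12\|q_{t-1}\|_{G_t}^2+3\|\beta_t\|^2\big].
\end{aligned}$$

Apply Lemma 1 with $a_t=\beta_t-G_t^{1/2}q_{t-1}$, $\zeta_t=(G_t-X_t)q_{t-1}$ and $f=0$. The $\zeta_t$ are martingale differences given the schedule, and (1) gives $d_t\le4\mathbb E\|q_{t-1}\|_{G_t}^2+2\mathbb E\|\beta_t\|^2$. Summing the preceding inequality bounds both nonzero terms on the right of the lemma. Hence, for every $s$,

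$$\frac1N\sum_{t=s}^{N-1}\mathbb E\|q_t\|_A^2\lesssim\mathbb E\|q_s\|^2+\sum_{t=s+1}^{N-1}\mathbb E\|\beta_t\|^2. \tag{3}$$

Taking $s=0$ and using convexity proves the claim for $\eta^{\rm mis}$.

For $\eta^{\rm init}$, put $e_t=\mathbb E\|q_t\|_A^2$ and $S_s=\sum_{t=s}^{N-1}e_t$. By (3), $S_0\lesssim N\|\eta_0\|^2$ and $S_t\le M_0e_t$, where $M_0=CN\|A^{-1}\|$. Whenever $S_t>0$,

$$\sqrt{e_t}\le\sqrt{M_0}\,\frac{S_t-S_{t+1}}{\sqrt{S_t}}\le2\sqrt{M_0}\big(\sqrt{S_t}-\sqrt{S_{t+1}}\big).$$

Minkowski's inequality now gives $\mathbb E\|\bar\eta^{\rm init}\|_A^2\le4M_0S_0/N^2\lesssim\|A^{-1}\|\,\|\eta_0\|^2$. ∎

## A.3 Bounding the variance error

Fix a direction $u$ and define a backward process by

$$z_N=0,\qquad z_{t-1}=(I-G_t)z_t+\frac uN,\qquad Q(u)=\sum_{t=1}^N\mathbb E\|z_t\|_{G_t}^2 .$$

This process depends only on the schedule and is linear in $u$, so $\sqrt Q$ is a seminorm. Summation by parts shows that every sequence $(\psi_t)$ satisfies

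$$\langle u,\bar\psi\rangle=\langle z_0,\psi_0\rangle+\sum_{t=1}^{N-1}\big\langle z_t,\ \psi_t-(I-G_t)\psi_{t-1}\big\rangle. \tag{4}$$

**Lemma 2** We have $\mathbb E\langle u,\bar\eta^{\rm var}\rangle^2\le2\gamma\sigma^2Q(u)$. If every source has labels linear in $x$ plus independent $\mathcal N(0,\sigma_0^2)$ noise, then $\operatorname{Var}\langle u,\bar w_N\rangle\ge\gamma\sigma_0^2Q(u)$. Neither claim needs Assumption 5.

**Proof** Condition on the schedule. Then $\eta_{t-1}^{\rm var}$ is centered and independent of the $t$-th instance. Its second moment $C_{t-1}$ therefore obeys

$$C_t\preceq\mathbb E_{\mathbf g}[(I-X_t)C_{t-1}(I-X_t)]+\gamma\sigma^2G_t .$$

Induction with (1) gives $C_t\preceq\gamma\sigma^2I$. The residuals

$$\zeta_t=\eta_t^{\rm var}-(I-G_t)\eta_{t-1}^{\rm var}=(G_t-X_t)\eta_{t-1}^{\rm var}+(\gamma\xi_tx_t-b_t)$$

are martingale differences. Their two summands are uncorrelated, so $\mathbb E_{\mathbf g}\zeta_t\zeta_t^T\preceq2\gamma\sigma^2G_t$. Identity (4) proves the first claim.

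For the second claim, let $\varepsilon_t$ be the label noise. The part of $w_t$ that is linear in this noise follows the recursion of $\eta^{\rm var}$ with forcing $\gamma\varepsilon_tx_t$. It is centered given the schedule and the features, which determine the remaining part. Its residuals satisfy $\mathbb E_{\mathbf g}\zeta_t\zeta_t^T\succeq\gamma\sigma_0^2G_t$, and (4) applies again. ∎

Put

$$\phi_i=\min\Big\{\frac\kappa{\gamma N\lambda_i},\,1,\,\gamma N\lambda_i\Big\},\qquad \Phi=\sum_i\phi_iv_iv_i^T .$$

Then $\mathrm{EffectiveVar}=\gamma\sigma^2\operatorname{tr}(H_m\Phi)$.

**Theorem 5** We have $Q(u)\lesssim\|u\|_{A^{-1}}^2$ and $Q(u)\le4\gamma N\|u\|_H^2$. Consequently, $Q(u)\lesssim\|u\|_\Phi^2$.

**Proof of Theorem 5** If $0\preceq G\preceq I$ and $z'=(I-G)z+u/N$, then expanding $\|z'-u/N\|^2$ gives

$$\|z'\|^2\le\|z\|^2-\|z\|_G^2+\frac2N\langle u,z'\rangle. \tag{5}$$

Summing (5) along the backward process gives $Q(u)\le2\mathbb E\langle u,\bar z\rangle$.

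The process $z$ depends on the future, so Lemma 1 does not apply to it. Consider instead the adapted process

$$q_0=\frac uN,\qquad q_t=(I-G_t)q_{t-1}+\frac uN .$$

Taking $\psi=q$ in (4) gives $\langle u,\bar q\rangle=\langle u,\bar z\rangle$.

Let $W=\frac1N\sum_{t<N}\mathbb E\|q_t\|_A^2$. Apply (5) to $q$, starting from $q_{-1}=0$. It shows that $\max_{t<N}\mathbb E\|q_t\|^2$ and $\sum_{t=1}^{N-1}\mathbb E\|q_{t-1}\|_{G_t}^2$ are each at most

$$\frac2N\sum_{t<N}\mathbb E|\langle u,q_t\rangle|\le2\|u\|_{A^{-1}}\sqrt W .$$

Lemma 1, with $a_t=-G_t^{1/2}q_{t-1}$, $\zeta_t=0$ and $f=u/N$, gives

$$W\lesssim\|u\|_{A^{-1}}\sqrt W+\|u\|_{A^{-1}}^2 .$$

Thus $W\lesssim\|u\|_{A^{-1}}^2$, and $Q(u)\le2\mathbb E\langle u,\bar q\rangle\lesssim\|u\|_{A^{-1}}^2$.

For the second bound, put $\tilde z_t=z_t-\frac{N-t}Nu$. Then $\tilde z_N=0$ and $\tilde z_{t-1}=\tilde z_t-G_tz_t$, so

$$\begin{aligned}
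\|\tilde z_{t-1}\|^2&\le\|\tilde z_t\|^2-\|z_t\|_{G_t}^2+2\|u\|_{G_t}\|z_t\|_{G_t}\\
&\le\|\tilde z_t\|^2-\tfrac12\|z_t\|_{G_t}^2+2\|u\|_{G_t}^2 .
\end{aligned}$$

Summing and using $\sum_{t=1}^N\mathbb EG_t=\gamma NH$ gives $Q(u)\le4\gamma N\|u\|_H^2$.

Finally, split $u$ into its projection on $v_1,\dots,v_{k^*}$ and the remainder. Apply the first bound to the projection and the second to the remainder, and use that $\sqrt Q$ is a seminorm. ∎

**Proof of Theorem 1** Every vector satisfies $\|w\|_{H_m}^2\le\|H_m^{1/2}A^{-1}H_m^{1/2}\|\,\|w\|_A^2$. Theorem 4 therefore bounds the two bias terms in (2). Lemma 2 and Theorem 5 give $\mathbb E[\bar\eta^{\rm var}(\bar\eta^{\rm var})^T]\preceq C\gamma\sigma^2\Phi$. Taking the trace against $H_m$ bounds the remaining term. ∎

**Proof of Corollary 1** Lemma 1, Theorem 4 and the first bound of Theorem 5 use no property of $H$ beyond Assumption 5. They therefore hold with $A=I+\gamma NpH_m/\kappa$. The variance term in (2) is then at most $C\gamma\sigma^2\operatorname{tr}(H_mA^{-1})$. Also, $\|H_m^{1/2}A^{-1}H_m^{1/2}\|\le\kappa/(\gamma pN)$. Substituting these two bounds proves the claim. ∎

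# B Proof of the lower bound

In this section, constants may depend on $\varrho=\lambda_1/\lambda_2$.

We specify each source by a second moment $H_g$ with trace at most $R^2$. To realize it, choose a unit eigenvector of $H_g$ with probability proportional to its eigenvalue, and scale it by $\sqrt{\operatorname{tr}H_g}$. Then $\|x\|\le R$. With the labels of Theorem 2, Assumptions 2 and 3 hold and $\Delta=0$.

## B.1 Test paths and the tail

For a positive semidefinite $G$, let $\|d\|_{G^{-1}}=\sup\{\langle z,d\rangle:\|z\|_G\le1\}$. This quantity decreases when $G$ increases. By (4) and Cauchy–Schwarz, every bounded random path with $\psi_0=0$ and finite cost $\mathcal A(\psi)$ satisfies

$$\big(\mathbb E\langle u,\bar\psi\rangle\big)^2\le Q(u)\,\mathcal A(\psi),\qquad \mathcal A(\psi)=\sum_{t=1}^{N-1}\mathbb E\|\psi_t-(I-G_t)\psi_{t-1}\|_{G_t^{-1}}^2. \tag{6}$$

First take a single source with second moment $H$. Let $\Phi^0=\varphi(\gamma NH)$, with $\varphi$ as in Section 5, and set $\psi_t=\frac tN\Phi^0u$. Then $\langle u,\bar\psi\rangle\ge\frac14\|u\|_{\Phi^0}^2$. Writing $u_i=\langle u,v_i\rangle$, we also have

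$$\mathcal A(\psi)\le2\sum_{i:\lambda_i>0}u_i^2\,\varphi(\gamma N\lambda_i)^2\Big(\frac1{\gamma N\lambda_i}+\gamma N\lambda_i\Big)\le4\|u\|_{\Phi^0}^2 .$$

Hence $Q(u)\gtrsim\|u\|_{\Phi^0}^2$. On the tail, $\Phi^0$ equals $\Phi$.

Since $\Phi\preceq\kappa\Phi^0$, Lemma 2 already proves part 1 when $\kappa$ is bounded. With $M=\lceil8\varrho\rceil$, we may therefore assume $\gamma\Lambda\tau\ge1$ and $\tau\ge88M$. Put $\ell=\lfloor\tau/(88M)\rfloor$ and $n=M\ell$. Then $\kappa\asymp(\gamma\Lambda\ell)^2$.

## B.2 A schedule for the head and plateau

Partition $\{1,\dots,k^*\}$ into three sets: the index 1, the even indices, and the remaining odd indices. Let $\mathcal I$ be one of them. Give each $i\in\mathcal I$ the partner $i'=i-1$, except that $1'=2$. The planes $V_i=\operatorname{span}(v_i,v_{i'})$ are mutually orthogonal, and $\lambda_i\le\varrho\lambda_{i'}$. Set

$$a=\frac1{2\varrho\gamma N}\le\frac12\min\{\lambda_i,\lambda_{i'}\}.$$

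Define angles

$$\theta_j=\frac\pi2\min\Big\{1,\frac j\ell,\frac{n-j}\ell\Big\}\quad(0\le j\le n),\qquad \bar\theta_j=\frac{\theta_{j-1}+\theta_j}2\quad(1\le j\le n).$$

Only $2\ell$ of the $\bar\theta_j$ differ from $\pi/2$. Hence $\omega:=\frac1n\sum_j\cos^2\bar\theta_j\le1/(4\varrho)$.

**The chain.** There is one idle state. From it, the chain starts an excursion with probability $1/n$ and otherwise stays. An excursion visits positions $1,\dots,n$ in order and then returns to the idle state. The stationary law $\nu$ gives mass $1/2$ to the idle state and $1/(2n)$ to each position.

At its start, each excursion draws a uniform sign $\epsilon$ and an independent set $S\subseteq\mathcal I$. Both are part of the state, and

$$\Pr(i\in S)=r_i:=\frac{4(\lambda_i-a)}{\Lambda(1-\omega)}\le\frac{6\lambda_i}\Lambda<1,\qquad |S|\le1+\sum_ir_i .$$

To obtain such a set, place intervals of lengths $r_i$ end to end and select those hit by a uniformly shifted copy of $\mathbb Z$.

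**The sources.** Each $H_g$ leaves the planes invariant and agrees with $H$ on their orthogonal complement. On $V_i$, at position $j$ of an excursion, it equals

$$aI+\frac\Lambda2\,\mathbf 1\{i\in S\}\,e_{ij}e_{ij}^T,\qquad e_{ij}=\cos\bar\theta_j\,v_{i'}+\epsilon\sin\bar\theta_j\,v_i .$$

In the idle state it equals $aI+a_iv_{i'}v_{i'}^T$, where

$$a_i=2(\lambda_{i'}-a)-2(\lambda_i-a)\frac\omega{1-\omega}\ge\lambda_{i'}-\frac23\lambda_{i'}\ge0 .$$

The random sign cancels the off-diagonal entries in expectation, and the choices of $r_i$ and $a_i$ give $\mathbb E_\nu H_g=H$. Moreover,

$$\|H_g\|\le\max\{2\lambda_1,\lambda_1+\Lambda/2\}\le\Lambda,\qquad \operatorname{tr}H_g\le4\operatorname{tr}H+\Lambda/2\le R^2 .$$

**Mixing and coverage.** From any state, the chain becomes idle within $n$ steps. At each time in $[n,2n]$ it is therefore idle with probability at least $(1-1/n)^{2n}\ge1/16$. It is at position $j$ at time $2n$ exactly when it is idle at time $2n-j$ and then starts an excursion. So every $2n$-step transition law dominates $\nu/8$.

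Iterating, every transition law over at least $22n$ steps dominates $(1-(7/8)^{11})\nu\ge\frac34\nu$. Since $\tau\ge88n$, the mixing time is at most $\tau$ and Assumption 5 holds.

**The test path.** If $g_t$ is position $j$ of an excursion with $i\in S$, put

$$\chi_t^i=\cos\theta_j\,v_i-\epsilon\sin\theta_j\,v_{i'} .$$

Otherwise put $\chi_t^i=v_i$. We extend the stationary chain to $t=0$ for this definition. By symmetry of the sign, $\mathbb E\chi_t^i$ is a multiple of $v_i$, with coefficient at least $1/2$.

On $V_i$, write $G_t=\gamma aI+G_t'$ and let $\delta_t^i=\chi_t^i-(I-G_t')\chi_{t-1}^i$. This vector is zero outside excursions with $i\in S$. At position $j$ of such an excursion, direct computation gives

$$\delta_t^i=-\epsilon\Big(2-\frac{\gamma\Lambda}2\Big)\sin\Big(\frac{\theta_j-\theta_{j-1}}2\Big)e_{ij},\qquad \|\delta_t^i\|_{(G_t')^{-1}}^2\le\frac5{\gamma\Lambda\ell^2}.$$

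For $\psi_t^i=\frac tN\chi_t^i$, we have

$$\psi_t^i-(I-G_t)\psi_{t-1}^i=\frac{t-1}N\big(\delta_t^i+\gamma a\chi_{t-1}^i\big)+\frac1N\chi_t^i .$$

Use $G_t\succeq G_t'$ for the term $\delta_t^i$, and $G_t\succeq\gamma aI$ for the other two. This gives

$$\mathcal A(\psi^i)\le3N\Big(\frac{5r_i}{\gamma\Lambda\ell^2}+\gamma a+\frac1{N^2\gamma a}\Big)\lesssim\frac{\gamma N\lambda_i}\kappa+1\le\frac2{\phi_i}.$$

Now take $\psi=\sum_{i\in\mathcal I}\phi_iu_i\psi^i$. The cost $\mathcal A$ is additive over the invariant planes, so

$$\mathcal A(\psi)\lesssim\sum_{i\in\mathcal I}\phi_iu_i^2,\qquad \mathbb E\langle u,\bar\psi\rangle\ge\frac18\sum_{i\in\mathcal I}\phi_iu_i^2 .$$

These bounds hold for every $u$. By (6) and Lemma 2,

$$\operatorname{Cov}(\bar w_N)\succeq c\gamma\sigma^2\sum_{i\in\mathcal I}\phi_iv_iv_i^T .$$

## B.3 Completing the proof

**Proof of Theorem 2** We always have $\mathcal E_m\ge\frac12\operatorname{tr}(H_m\operatorname{Cov}(\bar w_N))$. The tail and the three choices of $\mathcal I$ partition the indices. One of these four sets carries at least a quarter of $\sum_i\phi_ih_i$, and its schedule proves part 1. Except for $\mathcal I=\{1\}$, the construction works with $\varrho$ replaced by 1. This proves the claim about universal constants.

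For part 2, let $\Pi$ project onto the orthogonal complement of $v_1,\dots,v_{k^*}$. Since $A^{-1}\preceq\Pi+\Phi$ and $B^2\le\gamma\sigma^2$,

$$\mathrm{EffectiveBias}\le B^2\|\Pi H_m\Pi\|+\mathrm{EffectiveVar}.$$

For the single-source schedule, $\mathbb E\bar\eta=J\eta_0$ with $J=\frac1N\sum_{t<N}(I-\gamma H)^t$. On the range of $\Pi$ we have $J\succeq\frac12I$. Let $e$ be a top unit eigenvector of $\Pi H_m\Pi$, or zero if this matrix vanishes. Take $\eta_0=\pm\frac B2J^{-1}e$, so that $\|\eta_0\|\le B$. For one of the two signs,

$$\mathcal E_m\ge\tfrac12\|w^\circ-w_m^*\|_{H_m}^2+\tfrac18B^2\|\Pi H_m\Pi\| .$$

Together with part 1 and Theorem 1, this proves part 2. ∎

# C Proof for mixture populations

Put $P_g=I-\gamma H_g$, $\Gamma_g=I-P_g^\tau$, $\Gamma=\sum_gp_g\Gamma_g=\gamma\tau\hat H$ and $\bar D=\sum_gp_gD_g$. Then $\hat\Phi=\varphi(K\Gamma)$.

## C.1 One session

Condition on the source $g$ of a session, and write $G=\gamma H_g$. Let $\mathsf P_j=(I-X_j)\cdots(I-X_1)$, and put

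$$T_j=\mathbb E[\mathsf P_j\mathsf P_j^T],\qquad U_j=\sum_{l<j}\mathbb E[\mathsf P_lG\mathsf P_l^T].$$

The factors are IID. Integrating out the rightmost one and using (1) gives $T_{j+1}\preceq T_j-\mathbb E[\mathsf P_jG\mathsf P_j^T]$. Hence $U_j\preceq I-T_j$. Jensen's inequality gives

$$T_j\succeq P_g^{2j},\qquad U_\tau\succeq\sum_{l<\tau}P_g^{2l}G\succeq\tfrac12\Gamma_g .$$

For $j\le\tau$, it follows that

$$U_j\preceq2\Gamma_g,\qquad T_\tau\preceq I-\tfrac12\Gamma_g,\qquad \mathbb E[(I-\mathsf P_j)(I-\mathsf P_j)^T]=I-2P_g^j+T_j\preceq2\Gamma_g. \tag{7}$$

Let $\mathsf e_j$ be the displacement after $j$ steps of a session started at $\mu_k$. The decomposition of Section A.1, with any reference point $w'$, gives

$$\mathsf e_j=(\mathsf P_j-I)(\mu_k-w')+\eta_j^{\rm mis}+\eta_j^{\rm var}.$$

Unroll the last two processes into sums of $j$ terms. The forcing $b$ of $\eta^{\rm mis}$ satisfies $bb^T\preceq\gamma\Delta_g^2(w')G$. By Cauchy–Schwarz, the second moment of $\eta_j^{\rm mis}$ is at most $\gamma\tau\Delta_g^2(w')U_j$.

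The terms of $\eta_j^{\rm var}$ are uncorrelated. Indeed, in each cross term the earlier forcing is centered and independent of all other factors. The second moment of $\eta_j^{\rm var}$ is thus at most $\gamma\sigma_g^2(w')U_j$.

Use (7), optimize $w'$ separately for each source, and average over sources. This gives

$$\mathbb E[\mathsf e_j\mathsf e_j^T]\preceq6\gamma\hat\sigma^2\Gamma. \tag{8}$$

## C.2 Combining the sessions

**Proof of Theorem 3** Given the source and the starting point $w$ of a session, the mean of its $j$-th iterate is $w_g^*+P_g^j(w-w_g^*)$. Thus $\mathbb Ew_{k\tau}=\mu_k$. Averaging over $j$ and $k$ gives the stated formula for $\mathcal E_m$.

*Spectral estimates.* Let $F_l=\frac1K\sum_{i<l}(I-\Gamma)^i$ and $\Psi=\sum_{l=1}^{K-1}F_l^2\Gamma$. For $x\in[0,1]$,

$$\tfrac12\min\{1,lx\}\le1-(1-x)^l\le\min\{1,lx\}.$$

Hence $\Psi\preceq\hat\Phi$. Keeping only the terms with $l\ge K/2$ gives $\Psi\succeq\hat\Phi/48$ when $K\ge2$.

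Put $\varepsilon=\max\{\|\Gamma\|,1/K\}\le1$. Comparing eigenvalues gives $\Gamma\hat\Phi\preceq I/K$ and $\Gamma/K\preceq\varepsilon^2\hat\Phi$. Since $0\preceq I-\bar D\preceq\Gamma$, Cauchy–Schwarz gives

$$|\langle\hat\Phi^{1/2}z,(I-\bar D)u\rangle|\le\|\hat\Phi^{1/2}z\|_\Gamma\|u\|_\Gamma\le\frac{\|z\|\,\|u\|_\Gamma}{\sqrt K}.$$

Therefore

$$\|(I-\bar D)u\|_{\hat\Phi}\le\frac{\|u\|_\Gamma}{\sqrt K}\le\varepsilon\|u\|_{\hat\Phi}. \tag{9}$$

*Upper bound.* Let $Y_k=w_{k\tau}-\mu_k$. In the following session,

$$w_{k\tau+j}=\mu_k+\mathsf e_j+\mathsf P_jY_k,$$

where $Y_k$ is centered and independent of $(\mathsf e_j,\mathsf P_j)$. In particular, $Y_{k+1}=\mathsf P_\tau Y_k+\mathsf e_\tau-\mathbb E\mathsf e_\tau$. Induction with (7) and (8) gives $\mathbb E[Y_kY_k^T]\preceq12\gamma\hat\sigma^2I$. Every displacement $w_{k\tau+j}-w_{k\tau}$ with $j\le\tau$ then has second moment at most $30\gamma\hat\sigma^2\Gamma$.

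Subtract from $w_{(k+1)\tau}$ and from $\frac1\tau\sum_{j<\tau}w_{k\tau+j}$ their conditional means given $\mathcal F_{k\tau}$. Call the results $\zeta_k$ and $\zeta_k'$. Both are martingale difference sequences with second moments at most $30\gamma\hat\sigma^2\Gamma$. Since $Y_{k+1}=(I-\Gamma)Y_k+\zeta_k$,

$$\bar w_N-\mathbb E\bar w_N=\bar D\sum_{k=0}^{K-2}F_{K-1-k}\zeta_k+\frac1K\sum_{k=0}^{K-1}\zeta_k' .$$

By (9),

$$\langle u,Vu\rangle\le60\gamma\hat\sigma^2\Big(\|\bar Du\|_\Psi^2+\frac{\|u\|_\Gamma^2}K\Big)\lesssim\gamma\hat\sigma^2\|u\|_{\hat\Phi}^2 .$$

*Lower bound.* Let $g$ be the source of session $k\in\{1,\dots,K\}$. For $0\le j\le\tau$, the backward process of Section A.3 satisfies

$$z_{k\tau-j}=P_g^jz_{k\tau}+\frac1N\sum_{l<j}P_g^lu. \tag{10}$$

Here $z_{k\tau}$ is independent of $g$. Taking $j=\tau$ and iterating gives $\mathbb Ez_{k\tau}=F_{K-k}\bar Du$.

We evaluate the two summands of (10) in the seminorm that defines $Q$. For the first,

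$$\sum_k\sum_{j<\tau}\mathbb E\|P_g^jz_{k\tau}\|_{\gamma H_g}^2\ge\frac12\sum_k\|\mathbb Ez_{k\tau}\|_\Gamma^2=\frac12\|\bar Du\|_\Psi^2\ge\frac1{100}\|\bar Du\|_{\hat\Phi}^2 .$$

For the second, an eigenvalue $x$ of $\gamma H_g$ receives, in one session, a weight of at most

$$\frac{\tau x\min\{\tau,1/x\}^2}{N^2}\le\frac{2(1-(1-x)^\tau)}{K^2}.$$

Its total squared seminorm is therefore at most $2\|u\|_\Gamma^2/K$. The triangle inequality and (9) give

$$\sqrt{Q(u)}\ge\Big(\frac{1-\varepsilon}{10}-\sqrt2\,\varepsilon\Big)\|u\|_{\hat\Phi}\ge\frac1{25}\|u\|_{\hat\Phi},$$

because $\varepsilon\le1/30$. Lemma 2 now yields $V\succeq c\gamma\sigma_0^2\hat\Phi$. ∎
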